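# The Regret Attainable under Any Preference Hierarchy in Multi-Objective Stochastic Linear Bandits, up to Dimension and Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing Pareto and lexicographic orders in multi-objective stochastic linear bandits (MOSLB) produces suboptimality gaps that are vector-valued and discontinuous in the unknown parameter. So far, each order has had its own algorithm and analysis. We treat all of them at once. For any bounded nonnegative gap, any arm sets and any known parameter set, a single one-round quantity decides which regret guarantees are possible, up to a factor $\widetilde O(md^2)$ for $m$ objectives in dimension $d$. The guarantee may vary across priority levels and across instances. If it can be met under Gaussian noise on each fixed arm set, then one algorithm, given the guarantee as input, meets it up to this factor on every sequence of these arm sets. The algorithm is not computationally efficient in general. Gaps of either sign are also covered, for anytime regret and with an additive $O(\sqrt T)$.

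We deduce a necessary and sufficient condition for sublinear regret. We also show that every semialgebraic hierarchy with nonnegative gaps and a fixed number of arms has a rational regret exponent. Finally, priority chains and priority levels each have infinitely many local minimax rates, $T^{2/3},T^{4/7},T^{8/15},\dots$, up to logarithms.

## Introduction

In a bandit problem, a learner repeatedly selects an arm and observes a noisy reward. When the reward is a vector, the user must also say how vectors are compared. Pareto order treats the objectives as incomparable (Drugan and Nowé 2013), while lexicographic order ranks them strictly (Hüyük and Tekin 2021).

Many preferences lie in between. Cheng et al. (2024) brought two mixed Pareto-lexicographic orders into MOSLB, one with priority chains (MPL-PC) and one with priority levels (MPL-PL). They designed an algorithm for each and stated regret bounds of order $T^{2/3}$, with no lower bound. These are only two members of a large family: Pareto and lexicographic comparisons can be nested further, and combined with thresholds or prior knowledge. This raises a general question. *Given any such preference, which regret guarantees are possible, and which algorithm achieves them?*

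The difficulty is that an arbitrarily small change of the parameter can break a tie at a high priority, and thereby change a gap at a low priority by a constant. Such a gap is neither observed nor continuous. The usual analysis of optimism does not apply, and we show that the standard bound based on the decision-estimation coefficient can lose a power of $T$.

We answer the question up to dimension and logarithmic factors. Our contributions are as follows.

- We define the *gap-to-width ratio* and prove matching bounds in terms of it (Theorems 1 and 2). For bounded nonnegative gaps, one algorithm meets every feasible guarantee that it is given, up to a factor $\widetilde O(md^2)$. There is no dependence on the number of arms, which may be infinite. Signed gaps cost an additive $O(\sqrt T)$ under anytime regret.
- We characterize the preferences that admit sublinear regret. For nonnegative gaps, we show that the algorithm is nearly minimax around every instance of a fixed arm set, and that semialgebraic problems with a fixed number of arms have rational exponents (Corollaries 1–4).
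- For each $k\ge1$ and each of the two mixed orders, we construct an instance with $2k$ arms whose local minimax regret is $\widetilde\Theta(T^{2^k/(2^{k+1}-1)})$. We also find the trade-off between its two priorities (Theorem 3).

We first review related work and describe the problem. The algorithm and the lower bound come next, followed by applications to the mixed orders. Proofs are in the Appendix.

## Related Work

### Stochastic Bandits

We use the confidence ellipsoids of Abbasi-Yadkori, Pál, and Szepesvári (2011). Choosing arms by a ratio of regret to information is due to Russo and Van Roy (2014). Kirschner, Lattimore, and Krause (2020) applied this idea to linear partial monitoring, where losses are linear in the parameter.

Two general theories are closest to our work. The first is the decision-estimation coefficient of Foster et al. (2021), sharpened by Foster, Golowich, and Han (2023) for regret measured by observed rewards. From it we borrow the idea of turning a learner's average play into a one-round distribution. For hidden rewards, Foster et al. (2023) showed that the corresponding sample complexity bounds have a gap that no similar coefficient closes in general.

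The second is due to Lattimore (2022), who proved that an information ratio determines the regret exponent in adversarial partial monitoring with finitely many actions. His information term does not weight hypotheses by a prior, and his lower bound stops the learner once it has collected a fixed amount of information. We adapt both ideas to arbitrary gaps and arm sets in the stochastic linear model. He also found a game with exponent $4/7$ under Rustichini's regret. The sequence of exponents in Theorem 3 appears, for a different reason, in batched bandits (Perchet et al. 2016).

### Multi-objective Bandits

Under Pareto order, Lu et al. (2019) obtained regret $\widetilde O(d\sqrt T)$. Under lexicographic order, Hüyük and Tekin (2021) obtained $\widetilde O(T^{2/3})$ for finitely many arms. Xue et al. (2025) reached $\widetilde O(d\sqrt T)$ for a signed regret by assuming bounded trade-offs between the objectives. Each of these results concerns one order. Xue et al. (2026) treat general orders, but for asymptotic identification at instances whose optimal set is stable under perturbation. We know of no earlier characterization of regret for general preferences.

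### Grossone Methodology

The mixed orders come from evolutionary optimization (Lai, Fiaschi, and Cococcioni 2020; Lai et al. 2021), where they are expressed with the infinite unit ① of Sergeyev (2017). A gap is then a gross-scalar $\sum_{i=1}^l\Delta_i①^{1-i}$. We need only its *digits* $\Delta_1,\dots,\Delta_l$, and we track the regret of each digit separately.

## Problem Description

The unknown parameter $\theta=(\theta_1,\dots,\theta_m)$ lies in a known set $\Theta$, and $\|\theta_j\|\le1$ for all $j$. An arm is a vector $x\in\mathbb R^d$ with $\|x\|\le1$. Its mean reward $\mu(x,\theta)$ has coordinates $\mu_j(x,\theta)=\langle\theta_j,x\rangle$. The learner observes this vector plus noise whose coordinates are conditionally 1-sub-Gaussian. By *Gaussian noise* we mean independent $N(0,I_m)$ vectors. The horizon $T\ge2$ is known.

**Definition 1** *(Menu). A menu consists of a nonempty Borel set $\mathcal X$ of arms and gap digits $\Delta_1,\dots,\Delta_l:\mathcal X\times\Theta\to[-2,2]$, each measurable in the arm.*

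In round $t$, the learner is shown a menu $(\mathcal X_t,\Delta^t)$ from a family $\mathfrak M$ and plays $x_t\in\mathcal X_t$. The sequence of menus is arbitrary but fixed in advance, so both the arms and the preference may change over time. The regret of digit $i$ is

$$R_i=\max_{0\le t\le T}\sum_{s\le t}\Delta^s_i(x_s,\theta).$$

For nonnegative gaps this is the usual total regret. For signed gaps it is the anytime regret. We write $R_T^*(\Theta)$ for the minimax value of $\max_i\mathbb E R_i$ under Gaussian noise, with the worst case taken over parameters and sequences.

### Mixed Pareto-lexicographic Orders

On a finite arm set, the orders of Cheng et al. (2024) give the following menus.

**MPL-PC.** The objectives are split into chains, padded with zeros to a common length $l$. Each chain assigns to $\mu(y,\theta)-\mu(x,\theta)$ a vector in $\mathbb R^l$. Take the lexicographic minimum over chains, and then the lexicographic maximum over $y\in\mathcal X$. The gap of $x$ is the lexicographically least vector with nonnegative digits that is at least this value.

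**MPL-PL.** The objectives are split into levels $L_1,\dots,L_l$. Let $S_0=\mathcal X$, and let $S_i$ contain the arms of $S_{i-1}$ that are not Pareto dominated within $S_{i-1}$ on the objectives $L_i$. If all earlier digits of $x$ vanish, then

$$\Delta_i(x,\theta)=\max_{y\in S_{i-1}}\min_{j\in L_i}\big(\mu_j(y,\theta)-\mu_j(x,\theta)\big)_+ .$$

Otherwise $\Delta_i(x,\theta)=0$. The comparison set $S_{i-1}$ is our reading of their definition. Theorems 1 and 2 do not depend on this choice.

### Budgets and the Gap-to-Width Ratio

**Definition 2** *(Feasible budget). A budget $B$ consists of functions $B_1,\dots,B_l:\Theta\to[1,\infty)$. It is feasible if, for each menu in $\mathfrak M$, some learner that faces this menu in all $T$ rounds under Gaussian noise satisfies $\mathbb E_\theta R_i\le B_i(\theta)$ for all $\theta$ and $i$.*

Equal constant budgets express minimax guarantees. Unequal ones express trade-offs between priorities. Dependence on $\theta$ expresses instance-dependent and adaptive guarantees.

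Fix $n\ge1$. For a nonempty set $E\subseteq\Theta$, define the *width* of an arm and its *credit* by

$$w_E(x)=\sup_{\theta,\theta'\in E}\|\mu(x,\theta)-\mu(x,\theta')\|,\qquad \iota_E(x)=\min\{1,\;w_E(x)^2+1/n\}.$$

**Definition 3** *(Gap-to-width ratio). For a menu and a distribution $p$ on its arms, let*

$$\rho(p;E)=\sup_{\theta\in E,\ i\in[l]}\frac{\big(\mathbb E_{x\sim p}\,\Delta_i(x,\theta)\big)_+}{B_i(\theta)\;\mathbb E_{x\sim p}\,\iota_E(x)},\qquad \Gamma_n(B)=\sup_{\text{menu}\in\mathfrak M}\ \sup_{E}\ \inf_p\ \rho(p;E).$$

The ratio $\Gamma_n(B)$ is nondecreasing in $n$, and $\Gamma_n(sB)=\Gamma_n(B)/s$. It has a dual form.

**Lemma 1** *Fix a menu and $E$. For every finitely supported distribution $\pi$ on $E\times[l]$,*

$$\inf_p\rho(p;E)\ \ge\ \inf_{x\in\mathcal X}\frac{\big(\mathbb E_{(\theta,i)\sim\pi}[\Delta_i(x,\theta)/B_i(\theta)]\big)_+}{\iota_E(x)}.$$

*If $\mathcal X$ is finite, the supremum of the right side over $\pi$ equals the left side.*

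## The Learning Algorithm

### MOSLB-R

Algorithm 1 keeps a confidence set and minimizes the ratio over it. It accepts a large gap only in exchange for a large credit, and the total credit of any sequence of arms is small. Its constants are

$$\gamma=1+\sqrt{2\log(mT)+d\log(1+T)},\qquad \Lambda=8md\gamma^2\log(1+T),\qquad n=\max\{1,T/\Lambda\}.$$

Thus $\Lambda=O(md^2\log^2(mT))$.

> **Algorithm 1: MOSLB-R**
>
> **Input:** horizon $T$, parameter set $\Theta$, budget $B$
>
> **for** $t=1,\dots,T$ **do**
> 1. Set $V_t=I+\sum_{s<t}x_sx_s^\top$ and $\hat\theta_{t,j}=V_t^{-1}\sum_{s<t}x_sy_{s,j}$ for $j\in[m]$.
> 2. Set $\mathcal C_t=\{\theta\in\Theta:\|\theta_j-\hat\theta_{t,j}\|_{V_t}\le\gamma\text{ for all }j\}$.
> 3. Observe the menu. Choose $p_t$ with $\rho(p_t;\mathcal C_t)\le\inf_p\rho(p;\mathcal C_t)+1/\Lambda$, or any $p_t$ if $\mathcal C_t$ is empty.
> 4. Play $x_t\sim p_t$ and observe the reward vector $y_t$.

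We take the choice of $p_t$ to be measurable. This can be ensured by enlarging the ellipsoids slightly to have rational data, which changes only constants.

**Theorem 1** *If the gaps are nonnegative, then for every sequence of menus from $\mathfrak M$, every $\theta\in\Theta$ and every digit $i$, MOSLB-R satisfies*

$$\mathbb E R_i\le\big(2\Lambda\,\Gamma_n(B)+4\big)B_i(\theta).$$

*For signed gaps, the same bound holds with $4\sqrt T$ added.*

**Remark:** Consider a single objective on the unit ball. An arm maximizing $\sup_{\theta\in E}\mu(x,\theta)$ has gap at most $w_E(x)$ throughout $E$, so $\Gamma_n(1)\le2\sqrt n$. Theorem 1 then gives $\widetilde O(d\sqrt T)$, which is optimal (Lattimore and Szepesvári 2020, Theorem 24.2). Hence the power $d^2$ in $\Lambda$ cannot be lowered in general.

### Optimality

**Theorem 2** *If $B$ is feasible, then $\Gamma_T(B)\le30\log(2T)$. The gaps may have either sign.*

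Since $n\le T$, the two theorems combine into our main conclusion.

**Corollary 1** *(Every feasible guarantee is met). Let the gaps be nonnegative and let $B$ be feasible. On every sequence of menus from $\mathfrak M$, MOSLB-R satisfies*

$$\mathbb E R_i\le\big(60\Lambda\log(2T)+4\big)B_i(\theta)\quad\text{for all }\theta\text{ and }i.$$

*For signed gaps, add $4\sqrt T$. In particular, for nonnegative gaps,*

$$\frac{\Gamma_T(1)}{30\log(2T)}\le\max\{1,R_T^*(\Theta)\}\le2\Lambda\Gamma_T(1)+4 .$$

**Remark:** Feasibility allows a different learner for each menu and assumes Gaussian noise. Changing the arms, changing the hierarchy and allowing general sub-Gaussian noise therefore cost at most a factor $\widetilde O(md^2)$ altogether.

For a single menu and a parameter $\theta^0$, define the neighborhood

$$\Theta_\eta=\{\theta\in\Theta:\|\mu(x,\theta)-\mu(x,\theta^0)\|\le\eta\text{ for all }x\in\mathcal X\}.$$

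**Corollary 2** *(Local optimality). Fix one menu with nonnegative gaps, and run MOSLB-R on $\Theta$ with $B\equiv1$. For every $\theta^0\in\Theta$, $\eta\in(0,1]$ and $\theta\in\Theta_{\eta/2}$,*

$$\mathbb E R_i\le\widetilde O(md^2)\big(R_T^*(\Theta_\eta)+\eta^{-2}\big).$$

Let $\omega(r)$ be the supremum of $\inf_p\sup_{\theta\in E,i}(\mathbb E_p\Delta_i(x,\theta))_+$ over all menus and all sets $E$ under which every arm of the menu has width at most $r$. This is the loss of the best randomized choice when all means are known to accuracy $r$.

**Corollary 3** *(Learnability). $R_T^*(\Theta)=o(T)$ if and only if $\omega(0+)=0$. Moreover, $R_T^*(\Theta)\ge\omega(0+)\,T$.*

**Corollary 4** *(Rational exponents). Suppose that every menu has $K$ arms. Suppose that $\Theta$ and the set of admissible $K$-tuples of arms are semialgebraic, and that the gaps are nonnegative semialgebraic functions of the tuple and $\theta$. Then*

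$$\max\{1,R_T^*(\Theta)\}=\widetilde\Theta(T^q)\quad\text{for a rational }q\in[0,1],$$

*with constants depending on the problem. If the defining polynomials have rational coefficients, then $q$ is computable. In that case it is also decidable, for rational $\beta_i\ge0$, whether regrets $\widetilde O(T^{\beta_i})$ can be attained in all digits simultaneously.*

**Remark:** Corollary 4 covers the model of Cheng et al. (2024), with arbitrary contexts in the unit ball. It applies to any hierarchy whose bounded nonnegative gap is computed by finitely many arithmetic operations and comparisons.

## Applications

In this section, $\Theta$ is the full product of unit balls. We report no numerical experiments.

### MPL-PC and MPL-PL with Four Objectives

Consider either the chains $(1,3),(2,4)$ or the levels $\{1,2\},\{3,4\}$. In both cases the gap has two digits.

**Theorem 3** *For every $k\ge1$ there are a fixed set of $2k$ arms in $\mathbb R^{k+1}$ and a parameter $\theta^0$ such that the following holds for both orders and all sufficiently small $\eta>0$. Let $\beta_1,\beta_2\in[1/2,1]$. Under Gaussian noise, regrets $\widetilde O(T^{\beta_1})$ and $\widetilde O(T^{\beta_2})$ in the two digits can be attained uniformly on $\Theta_\eta$ if and only if*

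$$(2-2^{1-k})\beta_1+2^{-k}\beta_2\ge1 .$$

*Moreover, $R_T^*(\Theta_\eta)=\widetilde\Theta\big(T^{2^k/(2^{k+1}-1)}\big)$. The constants depend on $k$ and $\eta$.*

**Remark:** The instance is a cascade. An expensive arm certifies that a second arm is cheap enough to play more often, the second arm certifies a third, and so on. By Corollary 2, MOSLB-R with $B\equiv1$ attains the minimax rate on $\Theta_{\eta/2}$ without being told the neighborhood.

### MPL-PL with Two and Three Levels

For the next comparison, write the decision-estimation coefficient of a menu as

$$\mathrm{dec}_\nu=\sup_{\bar\theta}\inf_p\sup_\theta\ \mathbb E_p\Big[\sum_i\Delta_i(x,\theta)-\nu\|\mu(x,\theta)-\mu(x,\bar\theta)\|^2\Big].$$

Using the squared Hellinger distance as the penalty would only increase it. The regret bound of Foster et al. (2021) has the form $T\,\mathrm{dec}_\nu+\nu\cdot\mathrm{Est}$, where $\mathrm{Est}$ is an estimation error.

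**Proposition 1** *Consider MPL-PL on finite arm sets.*

1. *With two levels, $\Gamma_n(1)\le4n^{2/3}$, so the regret is $\widetilde O(m^{1/3}(dT)^{2/3})$. Yet one three-armed menu with two levels has $\inf_{\nu>0}(T\,\mathrm{dec}_\nu+\nu)=\Omega(T^{3/4})$.*
2. *One three-armed menu with levels $\{1\},\{2,3\},\{4\}$ has $R_T^*(\Theta)\ge T/12$.*

**Remark:** Part 1 confirms the rate stated by Cheng et al. (2024) for two levels, and shows that the standard coefficient does not recover it. Part 2 shows that their Theorem 2 cannot hold digit by digit for every choice of three levels.

## Conclusions

The gap-to-width ratio determines the attainable regret of MOSLB under arbitrary bounded preferences, up to the factors stated above. It reduces the design and analysis of a learner for a new hierarchy to a one-round game.

Three limitations remain. The upper and lower bounds differ by a factor $\widetilde O(md^2)$. The one-round game may be expensive to solve. For signed gaps we characterize only anytime regret, and only up to an additive $O(\sqrt T)$.

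## Appendix

### Proof of Lemma 1

Write $\ell(x,\theta,i)=\Delta_i(x,\theta)/B_i(\theta)$. The map from $p$ to $q=p\,\iota_E/\mathbb E_p\iota_E$ is a bijection on distributions, and

$$\frac{\mathbb E_p\ell}{\mathbb E_p\iota_E}=\mathbb E_q\Big[\frac{\ell}{\iota_E}\Big].$$

So $\inf_p\rho(p;E)$ is the positive part of the upper value of a zero-sum game. One player chooses $x$, the other chooses $(\theta,i)$, and the payoff $\ell/\iota_E$ is bounded. The inequality is weak duality. When $\mathcal X$ is finite, the minimax theorem holds with finitely supported strategies for the second player, which gives equality. ∎

### Proof of Theorem 1

We use two results of Abbasi-Yadkori, Pál, and Szepesvári (2011). Their Theorem 2 states that, for each $j$ and with probability at least $1-\delta$,

$$\|\hat\theta_{t,j}-\theta_j\|_{V_t}\le1+\sqrt{2\log(1/\delta)+\log\det V_t}\quad\text{for all }t.$$

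Take $\delta=1/(mT)$ and use $\det V_t\le(1+T)^d$. Then $\theta\in\mathcal C_t$ for all $t\le T$ with probability at least $1-1/T$. Their Lemma 11 gives, for every sequence of arms,

$$\sum_{t\le T}\|x_t\|^2_{V_t^{-1}}\le2d\log(1+T).$$

Let $\iota_t=\iota_{\mathcal C_t}$, with $\iota_t=0$ if $\mathcal C_t$ is empty. By Cauchy–Schwarz, $w_{\mathcal C_t}(x)^2\le4m\gamma^2\|x\|^2_{V_t^{-1}}$. Hence, on every sample path,

$$\sum_{t\le T}\iota_t(x_t)\le\Lambda+T/n\le2\Lambda. \tag{1}$$

Let $v\ge0$ be any constant such that $\inf_p\rho(p;\mathcal C_t)\le v$ whenever $\theta\in\mathcal C_t$. By Definition 3, $v=\Gamma_n(B)$ qualifies. Put $G_t=\mathbb E_{x\sim p_t}\Delta_i^t(x,\theta)$. If $\theta\in\mathcal C_t$, then

$$(G_t)_+\le(v+1/\Lambda)\,B_i(\theta)\,\mathbb E_{x\sim p_t}\iota_t(x).$$

Otherwise $(G_t)_+\le2$. Summing, taking expectations and using (1) and $B_i\ge1$, we obtain

$$\mathbb E\sum_{t\le T}(G_t)_+\le(2\Lambda v+2)B_i(\theta)+2\le(2\Lambda v+4)B_i(\theta). \tag{2}$$

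For nonnegative gaps, the left side equals $\mathbb ER_i$.

For signed gaps, $U_t=\sum_{s\le t}(\Delta_i^s(x_s,\theta)-G_s)$ is a martingale with $\mathbb EU_T^2\le4T$. Doob's inequality gives $\mathbb E\max_t|U_t|\le4\sqrt T$. The claim follows from $R_i\le\max_t|U_t|+\sum_t(G_t)_+$. ∎

### Proof of Theorem 2

Fix a menu, a learner that meets $B$ on it, and a nonempty set $E$. Credits are computed with $n=T$. We construct a distribution $p$ with $\rho(p;E)\le30\log(2T)$.

**Stopping the learner.** Let $\kappa=1/(8\log(2T))<1$. Let $\tau$ be the first round in which $\sum_{s\le\tau}\iota_E(x_s)\ge\kappa$. Since $\iota_E\ge1/T$, we have $\tau\le T$. Whether $s<\tau$ is known once $x_s$ is chosen, before its reward is seen. Each $s<\tau$ has $\iota_E(x_s)<1$, so its credit is not truncated. Therefore

$$\sum_{s<\tau}w_E(x_s)^2\le\kappa .$$

Let $H$ consist of the arms $x_1,\dots,x_\tau$ and the rewards $y_1,\dots,y_{\tau-1}$.

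**Changing the parameter.** Fix $\theta^0\in E$, and write $\mathbb P_0$ and $\mathbb E_0$ for the law under $\theta^0$. For $\theta\in E$, put

$$\delta_s=\mu(x_s,\theta)-\mu(x_s,\theta^0),\qquad M=\sum_{s<\tau}\langle\delta_s,\,y_s-\mu(x_s,\theta^0)\rangle,\qquad Q=\sum_{s<\tau}\|\delta_s\|^2\le\kappa .$$

The likelihood ratio of $H$ under $\theta$ against $\theta^0$ is $L=\exp(M-Q/2)$. Also, $\mathbb E_0\exp(\lambda M-\lambda^2Q/2)=1$ for every real $\lambda$. Markov's inequality with $\lambda=-1/(2\kappa)$ gives

$$\mathbb P_0(M\le-1/2)\le e^{-1/(8\kappa)}=1/(2T).$$

Outside this event, $L\ge1/e$.

For a digit $i$, let $Z=\sum_{s\le\tau}\Delta_i(x_s,\theta)$. This is a function of $H$, and $Z_+\le\min\{2T,R_i\}$, where $R_i$ is the regret measured with $\theta$. Hence

$$\mathbb E_0Z\le e\,\mathbb E_0[LZ_+]+1=e\,\mathbb E_\theta Z_++1\le(e+1)B_i(\theta). \tag{3}$$

**Extracting one round.** Define

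$$p(A)=\frac{\mathbb E_0\sum_{s\le\tau}\mathbb I(x_s\in A)}{\mathbb E_0\tau}.$$

This distribution depends on neither $\theta$ nor $i$. It satisfies $\mathbb E_p\Delta_i(x,\theta)=\mathbb E_0Z/\mathbb E_0\tau$ and $\mathbb E_p\iota_E\ge\kappa/\mathbb E_0\tau$. By (3),

$$\rho(p;E)\le(e+1)/\kappa\le30\log(2T).\qquad∎$$

### Proofs of the Corollaries

**Corollary 1.** The first claim combines Theorems 1 and 2. For the last claim, every constant budget larger than $\max\{1,R_T^*(\Theta)\}$ is feasible, which gives the lower bound. Theorem 1 with $B\equiv1$ gives the upper bound. ∎

**Corollary 2.** Suppose $\theta\in\mathcal C_t$. If $\mathcal C_t\subseteq\Theta_\eta$, then $\inf_p\rho(p;\mathcal C_t)$ is at most the ratio $\Gamma_T(1)$ of the problem restricted to $\Theta_\eta$. By Corollary 1, this is at most $30\log(2T)\max\{1,R_T^*(\Theta_\eta)\}$.

Otherwise $\mathcal C_t$ contains both $\theta\in\Theta_{\eta/2}$ and a point outside $\Theta_\eta$. Some arm then has width greater than $\eta/2$, and playing it has ratio at most $8/\eta^2$. Apply (2) with $v$ equal to the larger of the two bounds. ∎

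**Corollary 3.** Let $0<r\le1$. For any menu and $E$, either some arm has width greater than $r$, or the definition of $\omega(r)$ applies. Thus

$$\Gamma_n(1)\le\max\{2/r^2,\ n\,\omega(r)\}. \tag{4}$$

Theorem 1 now gives $\limsup_T R_T^*(\Theta)/T\le2\omega(r)$. This proves sufficiency.

Conversely, take a menu and a set $E$ with all widths at most $r$. Let $p$ be a learner's average play over $T$ rounds of this menu under some $\theta^0\in E$. By Pinsker's inequality, the laws of the history under $\theta^0$ and any $\theta\in E$ are within total variation $r\sqrt T/2$. So

$$\mathbb E_p\Delta_i(x,\theta)\le\mathbb E_\theta R_i/T+2r\sqrt T .$$

It follows that $\omega(r)\le R_T^*(\Theta)/T+2r\sqrt T$. Let $r\to0$. ∎

**Corollary 4.** Take $B_i=T^{\beta_i}$ with rational $\beta_i\ge0$. By Lemma 1, $\Gamma_T(B)$ is a supremum over menus, sets $E$ and finitely supported $\pi$.

By Carathéodory's theorem, we may keep at most $K+1$ atoms of $\pi$ and reweight them without changing the $K$ expected normalized gaps. We may then shrink $E$ to the parameters of these atoms, since this cannot increase any credit.

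The supremum is now over a fixed number of real variables. By the Tarski–Seidenberg theorem, $T\mapsto\Gamma_T(B)$ is a semialgebraic function of the real variable $T$. Such a function is either eventually zero or asymptotic to $cT^q$ with $c\ne0$ and $q$ rational (Bochnak, Coste, and Roy 1998).

By Theorems 1 and 2, the exponents $\beta_i$ are attainable up to logarithms exactly when this function is bounded. For $B\equiv1$, the function is nondecreasing and at most $2T$. So $q\in[0,1]$, where we take $q=0$ for the zero function, and Corollary 1 gives the rate.

For rational data, boundedness is a first-order statement over the reals and is therefore decidable. The same holds for the statement $\Gamma_T(1)=\Theta(T^q)$, so $q$ can be found by enumerating the rationals. ∎

### Proof of Theorem 3

**The instance.** Let $e_0,\dots,e_k$ be the standard basis. Put $h=1/(4k)$ and $a_j=e_j/2$. The arms are

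$$a_j\quad\text{and}\quad a_j'=a_j+h\big(j\,a_{j-1}-(j-1)a_j\big),\qquad j=1,\dots,k .$$

The vector $a_0$ is not an arm. Every arm has norm at most $2/3$. Define $\theta^0$ by

$$\mu(a_j,\theta^0)=\sigma\,(j,\,-j,\,j-1,\,-j-1),\qquad j=0,\dots,k,$$

where $\sigma\in(0,1]$ is small enough that all four parameter vectors have norm at most $1/2$. Direct substitution gives

$$\mu(a_j',\theta^0)-\mu(a_j,\theta^0)=h\sigma(0,0,-1,-1).$$

Take $\eta\le h\sigma/4$. Throughout $\Theta_\eta$, an arm with a larger index is strictly better in objectives 1 and 3, and strictly worse in objectives 2 and 4. So arms with different indices do not affect each other's gaps under either order. Also, $a_j'$ is worse than $a_j$ by at least $h\sigma/2$ in objectives 3 and 4.

Let $D_j\in\mathbb R^2$ consist of the first two coordinates of $\mu(a_j',\theta)-\mu(a_j,\theta)$, and let $g_j$ be its smaller coordinate. The definitions of both orders give the following.

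- **(a)** The gap of $a_j$ is $((g_j)_+,0)$.
- **(b)** The gap of $a_j'$ is zero if $g_j>0$, and its first digit is always at most $|g_j|$.
- **(c)** If $D_j=0$, the second digit of the gap of $a_j'$ is at least $h\sigma/2$.

For constant budgets $B_1,B_2$, define

$$\lambda_0=B_2^{-1/2},\qquad\lambda_j=(\lambda_{j-1}/B_1)^{1/2},\qquad N=\lambda_k^{-2}=B_1^{\,2-2^{1-k}}B_2^{\,2^{-k}} .$$

Below, $\Gamma_T$ refers to the parameter set $\Theta_\eta$.

**Claim 1.** *If $B_1\ge\sqrt T$ and $N\ge T$, then $\Gamma_T(B)\le4$.*

Suppose instead that, for some $E\subseteq\Theta_\eta$, every point mass has ratio greater than 4. Put $u_0=\iota_E(a_1')^{1/2}$ and $u_j=\iota_E(a_j)^{1/2}$ for $j\ge1$. All widths are at most $2\eta\le1/2$, so no credit is truncated. Each $u_j$ is therefore at least the corresponding width, and at least $T^{-1/2}\ge1/B_1$.

Every arm has a positive gap somewhere in $E$. By (a) and (b), $g_j$ takes both a positive and a nonpositive value on $E$. So $|g_j|$ is at most the oscillation of $g_j$ over $E$, and

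$$|g_j|\le u_{j-1}+u_j\quad\text{on }E.$$

For $j=1$, this uses the definition of $D_1$. For $j\ge2$, it uses $a_j'-a_j=h(j\,a_{j-1}-(j-1)a_j)$ and $hj\le1$.

The ratio of $a_j$ gives $4u_j^2<(u_{j-1}+u_j)/B_1$. Since $1/B_1\le u_j$,

$$3u_j^2<u_{j-1}/B_1 . \tag{5}$$

In particular, $u_1<u_0/3$. The ratio of $a_1'$ gives

$$4u_0^2<\max\{(u_0+u_1)/B_1,\ 2/B_2\}.$$

The first term in the maximum is at most $4u_0^2/3$, so $u_0<\lambda_0$. By (5) and induction, $u_j<\lambda_j$ for all $j$. Then $T^{-1/2}\le u_k<N^{-1/2}$, which contradicts $N\ge T$.

**Claim 2.** *If $B_2\le B_1^2$ and $N\le T$, then $\Gamma_T(B)\ge h\eta/(8k)$.*

The assumptions give $1\ge\lambda_0\ge\dots\ge\lambda_k\ge T^{-1/2}$. Obtain $\theta^1$ from $\theta^0$ by adding $(\eta/k)\sum_{j=0}^{k-1}\lambda_je_j$ to the parameters of objectives 1 and 2. Then $\theta^1\in\Theta_\eta$. At $\theta^1$,

$$g_j\ge\frac{h\eta}{2k}\big(j\lambda_{j-1}-(j-1)\lambda_j\big)\ge\frac{h\eta}{2k}\lambda_{j-1}.$$

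For $E=\{\theta^0,\theta^1\}$, we have $\iota_E(a_j)\le2\lambda_j^2$ and $\iota_E(a_j')\le2\lambda_0^2$.

Apply Lemma 1 with mass $1/2$ on each of $(\theta^0,2)$ and $(\theta^1,1)$. By (c), each $a_j'$ has ratio at least $h\sigma/8$. By (a) and $\lambda_{j-1}=B_1\lambda_j^2$, each $a_j$ has ratio at least $h\eta/(8k)$. This proves the claim.

**Conclusion.** Take $B_i=T^{\beta_i}$. Then $B_1\ge\sqrt T$ and $B_2\le B_1^2$. If the inequality in the theorem holds, Claim 1 and Theorem 1 give the stated regrets.

If it fails, then $N=T^{1-\epsilon}$ for some $\epsilon>0$. Multiplying both budgets by $T^{\epsilon/2}$ preserves the assumptions of Claim 2. Hence $\Gamma_T(B)=\Omega(T^{\epsilon/2})$, and by Theorem 2 no polylogarithmic multiple of $B$ is feasible for large $T$.

Finally, $B_1=B_2=T^{2^k/(2^{k+1}-1)}$ gives $N=T$. Both claims apply, so $\Gamma_T(1)=\Theta(T^{2^k/(2^{k+1}-1)})$. Corollary 1 gives the minimax rate. ∎

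### Proof of Proposition 1

**Two levels.** Suppose that all widths under $E$ are at most $r$, and fix $\bar\theta\in E$. The first digit of any arm varies by at most $2r$ over $E$. So the set

$$S=\{x:\Delta_1(x,\bar\theta)\le2r\}$$

contains $S_1$ for every $\theta\in E$. Choose $x\in S$ to maximize one fixed objective of $L_2$ under $\bar\theta$. Throughout $E$, its digits are at most $4r$ and $2r$. Thus $\omega(r)\le4r$, and (4) with $r=n^{-1/3}$ gives $\Gamma_n(1)\le4n^{2/3}$. The regret bound follows from Theorem 1 when $T\ge\Lambda$, and from $R_i\le2T$ otherwise.

For the separation, take levels $\{1,2\},\{3\}$ and three orthonormal arms with means

$$(0,0,\tfrac23),\qquad(z,z,0),\qquad(\tfrac13,-\tfrac13,\tfrac13),\qquad0\le z<\tfrac13 .$$

Their gaps, summed over digits, are $(0,\frac23,\frac13)$ if $z=0$, and $(z,\frac13,0)$ if $z>0$.

Let $\nu>27$, and let $\bar\theta$ correspond to $z=\nu^{-1/3}$. Suppose that $p=(p_1,p_2,p_3)$ has value $\epsilon$ in the definition of $\mathrm{dec}_\nu$. Testing against $\bar\theta$ gives $p_1\le\epsilon/z$ and $p_2\le3\epsilon$. Testing against the parameter with $z=0$ gives

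$$p_3/3-2\nu z^2p_2\le\epsilon,\qquad\text{so}\qquad p_3\le3\epsilon+18\epsilon/z .$$

Adding the three bounds yields $1\le21\epsilon/z$. Hence $\mathrm{dec}_\nu\ge\nu^{-1/3}/21$. Since $\mathrm{dec}_\nu$ is nonincreasing in $\nu$, it follows that $\inf_{\nu>0}(T\,\mathrm{dec}_\nu+\nu)=\Omega(T^{3/4})$.

**Three levels.** Take three orthonormal arms with means

$$\tfrac14(0,3,0,1),\qquad\tfrac14(0,1,1,2),\qquad\tfrac14(-\epsilon,2,2,0).$$

If $\epsilon=0$, the third arm dominates the second at level 2. The second arm then has gap $1/4$ in digit 2, and the third has gap $1/4$ in digit 3.

If $\epsilon>0$, the third arm is removed at level 1 and the second survives level 2. The first arm then has gap $1/4$ in digit 3.

Averaging over these three pairs of a parameter and a digit gives every arm an expected gap of at least $1/12$. Since $\epsilon>0$ can be arbitrarily small, $\omega(0+)\ge1/12$, and Corollary 3 applies.

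The regret is also linear if each level is compared with all arms instead of $S_{i-1}$, because every arm then has a positive gap at $\epsilon=0$. ∎
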